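# CONSTANT-ROUND SAMPLING OF REGULAR LANGUAGES CAN REQUIRE SUPERLINEARLY MANY WIRES, EVEN WITH REVISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion language model (DLM) that revises its tokens can sample input–output pairs, and approximately uniform words, of any regular language in two rounds of polynomial-size computation. We ask whether the size can be made linear, as it can for parity. We first count token reads, for a constant vocabulary and read sets fixed in advance, allowing arbitrary predictors, real probabilities and unlimited chain of thought (CoT). The target is a uniform length-$n$ word without two consecutive ones, or a trajectory of any irreducible aperiodic finite Markov chain that does not mix exactly in finite time. At every fixed total variation error in $(0,1)$, the optimal cost is $\Theta(n\log\log n)$ for two rounds and $\Theta(n\log^*n)$ for three. For each fixed $D\ge3$ it is $\Theta(n\lambda_{D-1}(n))$, where $\lambda_d$ is level $d$ of the inverse Ackermann hierarchy. Linear cost takes $\alpha(n)\pm1$ rounds. We then consider $\mathsf{AC}^0$ circuits on fair bits. We characterize the irreducible aperiodic chains that they sample exactly with linearly many wires. For every fixed $q\ge3$, we also show that with linearly many wires they sample input–output pairs of $\mathrm{MOD}_q$ asymptotically no better than by labeling every word $0$.

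## 1 INTRODUCTION

Diffusion language models (DLMs) save decoding rounds by writing many tokens at once. The value of this saving depends on the work done in each round, so it is natural to ask how little total work a fast decoder can do.

Revision, the ability to overwrite a token, gives an ideal answer for parity. Jiang et al. (2026) sample even-weight words in two rounds, and each output reads only a constant number of tokens. Anonymous (2026) extends the two-round bound to every binary regular language $L$. That work samples $\mathrm{Pair}_{L,n}$, the law of a uniform word with its membership bit, exactly. It samples $\mathrm{Word}_{L,n}$, the uniform law on $L\cap\{0,1\}^n$, approximately. It also gives exact $\mathsf{AC}^0$ samplers for all finite Markov chains with dyadic trajectory probabilities. All these circuits are stated to have polynomial size.

We show that the linear cost of the parity sampler does not extend with its round count, and we find the tradeoff that replaces it. Our first measure is the total number of token reads. The vocabulary is constant, and the positions to be read are fixed in advance, as in a static sparse attention pattern. The pattern, the predictors and the number of chain-of-thought (CoT) positions are otherwise unrestricted.

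Table 1: Optimal number of reads for a uniform word without two consecutive ones (Corollary 4.2). The lower bounds allow revision and any CoT budget. The upper bounds use real probabilities and $O(n)$ CoT positions.

| Rounds | Exact sampling | Fixed error $0<\epsilon<1$ |
|---|---|---|
| $2$ | $\Theta(n\log n)$ | $\Theta(n\log\log n)$ |
| $3$ | $\Theta(n\log^*n)$ | $\Theta(n\log^*n)$ |
| fixed $D\ge3$ | $\Theta(n\lambda_{D-1}(n))$ | $\Theta(n\lambda_{D-1}(n))$ |
| at most $\alpha(n)-2$ | $\omega(n)$ | $\omega(n)$ |
| $\alpha(n)+1$ | $O(n)$ | $O(n)$ |

Table 1 summarizes our main result. Each additional round lowers the asymptotic cost, and no constant number of rounds makes it linear. The same table holds for every irreducible aperiodic finite Markov chain with a second nonzero eigenvalue. For the other irreducible aperiodic chains, two rounds and $O(n)$ reads suffice.

Similar functions appear in wire lower bounds for computing prefix products. Those bounds rely on many disjoint paths between prescribed inputs and outputs, whereas a sampler chooses what its inputs mean. Indeed, prefix parities need superlinearly many wires in constant depth, yet runs of the parity automaton are sampled with linearly many. Our proof instead uses the rank of joint probability tables, which detects even exponentially weak correlations.

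We then return to the $\mathsf{AC}^0$ model of Anonymous (2026). Its exact samplers can be built with $O(n\lambda_k(n))$ wires for every fixed $k$ (Proposition 5.1), but in general not with $O(n)$. For an irreducible aperiodic chain, linear-size exact sampling is equivalent to exact $\mathsf{NC}^0$ sampling, and we determine when both are possible (Theorem 5.2). This addresses the $\mathsf{NC}^0$ side of a question of Horacsek et al. (2026). For input–output pairs of counting modulo $q\ge3$, linear size forces error $1/q-o(1)$, which a constant label already achieves (Theorem 5.3).

## 2 PRELIMINARIES

This section defines the cost model and the targets. Logarithms have base two.

### 2.1 DLMs and sampling networks

**Read cost.** A DLM has $n$ output positions and any number of CoT positions, all initially masked. Its vocabulary has constant size. For each round $r$ and position $i$, a set $R_{r,i}$ of other positions is fixed in advance. In round $r$, all positions are updated independently. The new content of $i$ is drawn by an arbitrary rule from its old content and the old contents of $R_{r,i}$. The rule may depend on $n$, $r$ and $i$, and it covers both the unmasking decision and the prediction. Revision and remasking are allowed. The number of **reads** is $\sum_{r,i}|R_{r,i}|$.

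**Networks.** A **network** is a finite directed acyclic graph with $n$ distinct output nodes. Each node takes one of at most $\sigma$ values, drawn with fresh randomness from an arbitrary law that depends on the values of its parents. Edges are called **wires**. The **height** of a node is the number of edges on a longest path ending there, and the **depth** is the largest height.

**Lemma 2.1.** *A $D$-round DLM with $W$ reads is simulated by a network over a constant alphabet with depth at most $D-1$ and at most $D(n+W)$ wires. A depth-$d$ network with $W$ wires and binary non-output nodes is simulated by a $(d+1)$-round DLM with $W$ reads and one position per node.*

*Proof.* Discard the CoT positions that are never read, leaving at most $n+W$ positions. Create a node for each position after each round. First-round nodes need no parents because the initial sequence is fixed. Every later node receives its reads and its own previous value. For the converse, decode each node of height $h$ in round $h+1$. □

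**Remark.** Every DLM of Anonymous (2026) fits this model, with $R_{r,i}$ the other positions on which the policy or predictor at $i$ depends. Our bounds do not apply to a cost that charges only for adaptively chosen reads, or to a vocabulary that grows with $n$.

### 2.2 Growth rates and affinity

Let $A_1(x)=2^x$. For $d\ge2$, let $A_d(0)=1$ and $A_d(x+1)=A_{d-1}(A_d(x))$. These functions are monotone in $d$ and $x$, and satisfy $A_d(x)\ge2^x$ and $A_d(2)=4$. Put
$$\lambda_d(n)=\min\{x\in\mathbb Z_{\ge0}:A_d(x)\ge n\},\qquad \alpha(n)=\min\{d\ge1:A_d(3)\ge n\}.$$
Thus $\lambda_1(n)=\lceil\log n\rceil$ and $\lambda_2(n)=\log^*n$. We write $E_h$ for the $h$-fold iterate of $x\mapsto2^x$.

The affinity $\mathrm{Aff}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$ does not decrease under taking marginals. We use three further facts.

- **(F1)** $1-d_{\rm TV}(P,Q)\le\mathrm{Aff}(P,Q)\le\exp(-d_{\rm TV}(P,Q)^2/2)$.
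- **(F2)** If $Q\le\sum_zQ_z$ pointwise, then $\mathrm{Aff}(P,Q)\le\sum_z\mathrm{Aff}(P,Q_z)$.
- **(F3)** Let $Q=Q_1\otimes\cdots\otimes Q_m$. If $d_{\rm TV}(Q_j,P(Y_j\in\cdot\mid Y_{<j}=y))\ge\delta$ for every $j$ and every possible $y$, then $\mathrm{Aff}(P,Q)\le e^{-\delta^2m/2}$.

The first is standard, and the second is subadditivity of the square root. For the third, sum out the coordinates from last to first using (F1).

### 2.3 Chain laws

Let $B$ be a nonnegative matrix on a finite state set $\Omega$. Assume that $B$ is **primitive**, so some power is entrywise positive. A **chain law** for $B$ is a distribution
$$P(x_1,\dots,x_n)\ \propto\ u(x_1)\Big(\prod_{i<n}B(x_i,x_{i+1})\Big)u'(x_n),$$
where $u,u'$ are nonnegative vectors. Every chain law is a time-inhomogeneous Markov chain. The law of an interval, conditioned on any event to its left, is again a chain law for $B$.

Call $B$ **persistent** if it has at least two nonzero eigenvalues. For uniform words without two consecutive ones, $B=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ is persistent. So is the transition matrix of a counter modulo $q\ge3$ driven by fair bits. If $B$ is not persistent, then $B^j$ has rank one for all $j\ge|\Omega|$. Implicit constants may depend on $B$ and $\sigma$, but never on $u,u'$.

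## 3 SAMPLING MARKOV CHAINS WITH FEW WIRES

We begin with the constructions that our lower bounds will match.

**Theorem 3.1.** *Fix a finite set $\Omega$.*

1. *For every $d\ge1$, each length-$n$ Markov chain on $\Omega$, possibly time-inhomogeneous, is sampled exactly by a network of depth at most $d$ with $O(n(\lambda_d(n)+1))$ wires. The constant does not depend on $d$.*
2. *Each chain law for a fixed primitive $B$ is sampled within error $O(1/n)$ in depth one with $O(n\log\log n)$ wires. If $B$ is not persistent, it is sampled exactly in depth one with $O(n)$ wires.*

*These networks have $O(n)$ nodes, and their non-output nodes are binary.*

Part 1 covers $\mathrm{Word}_{L,n}$ for every regular $L$, because the letter–state pairs along a uniform accepting run form a Markov chain. The proof combines midpoint sampling with a recursion for path products in trees, of the kind used by Chazelle (1987) and Alon & Schieber (1987).

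**Example.** Given $Z_0$ and $Z_8$, draw $Z_4$, then $Z_2$ and $Z_6$, and then the odd positions. Each draw can be prepared beforehand for all possible endpoint values. Then $Z_3$ is a function of three independent tables, belonging to the intervals $[0,8]$, $[0,4]$ and $[2,4]$.

*Proof.* **Midpoint tables.** Let $H=\lfloor\log n\rfloor+1$, and pad the chain with constants to obtain $Z_0,\dots,Z_{2^H}$ with constant endpoints. Each dyadic interval $[a,b]$ with $b-a\ge2$ gets an independent random table $\Omega^2\to\Omega$. Its entry at $(x,y)$ has the law of the midpoint given $Z_a=x$ and $Z_b=y$, and is arbitrary if that event is impossible. By the Markov property, applying the tables from the top down samples the chain.

The dyadic intervals form a complete binary tree. The tables label each tree edge by a map $\Omega^2\to\Omega^2$ that sends the endpoint states of an interval to those of its half. It suffices to compute the composition along each root-to-leaf path.

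**Path products.** Let $\kappa_d(H)$ be the number of wires per leaf that suffices for this task in depth $d$, for all complete binary trees of height at most $H$. Clearly $\kappa_1(H)\le H$. For $d\ge2$, cut the tree at distances $h_0<h_1<\cdots$ from the leaves. Solve the trees between consecutive cuts in depth $d-1$, ending the last strip at the root. Each leaf then reads its lowest $h_0$ labels and one product per strip. Hence
$$\kappa_d(H)\le h_0+|\{j:h_j<H\}|+\sum_j2^{-h_j}\kappa_{d-1}(h_{j+1}).\tag{1}$$

We claim that $\kappa_d(H)\le\lambda_d(H)+9$ for $d\ge2$. For $d=2$, take $h_0=8$ and $h_{j+1}=2^{h_j/2}$. Induction gives $h_j\ge2A_2(j)+4$, so there are at most $\lambda_2(H)$ strips. The sum in (1) is at most $\sum_j2^{-h_j/2}\le1$. For $d\ge3$, take $h_j=A_d(j+2)$. Then $h_0=4$, there are at most $\lambda_d(H)$ strips, and $\lambda_{d-1}(h_{j+1})=h_j$. The sum is at most $\sum_{a\ge4}2^{-a}(a+9)<2$. This proves the claim and part 1.

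**Depth one.** For large $n$, choose anchor positions, including $1$ and $n$, with consecutive gaps in $[b,2b]$. Scale $B$ to have spectral radius one. Perron–Frobenius theory gives $B^j(x,y)=r(x)l(y)(1+O(\rho^j))$, where $r,l$ are positive and $\rho<1$. The anchor law is therefore within $O(n\rho^b)$ of a product law with the same support, as in Anonymous (2026, Lemma C.3). Draw the anchors from that product law and bisect each gap. An output reads two anchors and $O(\log b)$ tables. Taking $b$ to be a large multiple of $\log n$ gives error $O(1/n)$. If $B$ is not persistent, $b=|\Omega|$ makes the anchors exactly independent.

**Nodes.** There are $O(n)$ tables and anchors. The sum in (1) also bounds the number of intermediate gates per leaf. Replace each intermediate gate by $O(1)$ binary gates, and express each table or anchor as a function of $O(1)$ independent biased bits. This changes the wire count by a factor depending only on $\Omega$. □

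## 4 LIMITS OF DLMS WITH REVISION

We now show that Theorem 3.1 is optimal at every fixed depth, even when the error is close to one.

**Theorem 4.1.** *Fix a primitive persistent $B$ and an alphabet size $\sigma\ge2$. There is an integer $c$ with the following property. Let $P$ be a length-$n$ chain law for $B$. Let $Q$ be the output law of a network with depth at most $d$ and at most $wn$ wires, for integers $d,w\ge1$. Put*
$$M=2^{2^{cw}}\ \text{ if }d=1,\qquad M=A_d\big(c(w+d)\big)\ \text{ if }d\ge2.$$
*If $n\ge M$, then $d_{\rm TV}(P,Q)\ge1-e^{-n/M}$. If $d=1$ and $n\ge2^{cw}$, then $Q\ne P$.*

**Corollary 4.2.** *In the model of Section 2.1, all bounds of Table 1 hold for the chain laws of every fixed primitive persistent matrix.*

*Proof.* The upper bounds follow from Theorem 3.1 and Lemma 2.1. For the last row, note that $\lambda_{\alpha(n)}(n)\le3$.

By Theorem 4.1, error at most $\epsilon<1$ forces $n=O_\epsilon(M)$. Thus $w=\Omega(\log\log n)$ for $d=1$, and $w\ge\lambda_d(n)/c-d-O_\epsilon(1)$ for $d\ge2$. Exact sampling in depth one forces $w=\Omega(\log n)$. Lemma 2.1 transfers these bounds to any fixed number $D=d+1$ of rounds.

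Finally, suppose that $\alpha(n)-2$ rounds and $O(n)$ reads suffice for infinitely many $n$. Lemma 2.1 gives depth at most $d=\alpha(n)-3$ and $w=O(d)$, so $n\le A_d(c'd)$ for a constant $c'$. We have
$$A_{d+2}(3)=A_{d+1}(4)=A_d(A_{d+1}(3))\ge2^{A_{d+1}(3)}.$$
Hence $A_{d+1}(3)\ge c'd$ for large $d$, and $n\le A_{d+2}(3)$. This contradicts $d+2<\alpha(n)$. □

We prove Theorem 4.1 in three steps. A local sampler makes a small error on each window of suitable length. These errors accumulate over many windows. A sparse network becomes mostly local after very few nodes are fixed.

### 4.1 A rank obstruction in one window

Consider a sampler built from mutually independent variables. Some are **shared** and take at most $2^\beta$ values each. Each output also has a **private** variable of arbitrary range. An output is **$(t,\beta)$-local** if it is a function of its private variable and at most $t$ shared variables. Here $t$ and $\beta$ are positive integers, and nothing is assumed about the other outputs.

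**Lemma 4.3.** *Let $B$ be primitive and persistent. There are $\ell=2^{\Theta(\beta t)}$ and $\delta=2^{-O(\ell)}$ with the following property. If at least half of the outputs $X_1,\dots,X_\ell$ are $(t,\beta)$-local, then the joint law of the local outputs is at distance at least $\delta$ from the corresponding marginal of every length-$\ell$ chain law for $B$.*

*Proof.* Scale $B$ to have spectral radius one. There are constants $g\ge1$ and $0<\gamma\le1$ such that, for all $j\ge g$,

- every entry of $B^j$ lies in $[\gamma,1/\gamma]$;
- some $2\times2$ minor of $B^j$ has absolute value at least $\gamma^j$.

The first statement follows from Perron–Frobenius convergence. For the second, let $\theta\ne0$ be another eigenvalue. The matrix of $2\times2$ minors of $B^j$ has eigenvalue $\theta^j$, so one of its entries has absolute value at least $|\theta|^j/|\Omega|^2$.

Set $j_0=\lceil\log g\rceil$, $\ell=2^{j_0+512\beta t+5}$ and $\delta=(\gamma^2/2)^\ell$.

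**The sampler has low rank at some scale.** Consider the $512\beta t+1$ powers of two $s$ with $2^{j_0}\le s\le\ell/32$. For each, put $k=\ell/(32s)$ and divide the window into $32k$ cells of length $s$. At least a third of the cells contain at least $s/4$ local outputs. Among these, discard the first and last cells of the window and keep every second remaining cell. At least $16k/3-1\ge3k$ pairwise nonadjacent cells survive. In $3k$ of them, choose a local output independently and uniformly.

Suppose a shared variable $v$ is read by $n_v$ local outputs. The probability that at least two chosen outputs read it is at most $\min\{1,(4n_v/s)^2\}$. Let $\mu_s$ be the expected number of variables read at least twice. Summing geometric series on both sides of $s=4n_v$ gives
$$\sum_ss\mu_s\le\sum_v\sum_s\min\{s,16n_v^2/s\}\le16\sum_vn_v\le16t\ell.$$
Some scale therefore has $\mu_s<\ell/(32\beta s)=k/\beta$. Fix this scale and a choice of outputs for which fewer than $k/\beta$ variables are read at least twice. Given those variables, the chosen outputs are independent. Their law is thus a mixture of fewer than $2^k$ product laws.

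Name the chosen positions $a_1<b_1<e_1<\cdots<a_k<b_k<e_k$, and fix a state $o$. Consider the matrix indexed by $x,y\in\Omega^k$ with entries
$$\Pr[X_{a_j}=x_j,\ X_{b_j}=y_j,\ X_{e_j}=o\text{ for all }j].\tag{2}$$
Under the sampler, its rank is less than $2^k$.

**The chain has high rank.** Normalize $u$ and $u'$ to have sum one. Under the chain law, (2) equals $\zeta\prod_jM_j(x_j,y_j)$, where
$$M_j(x,y)=L_j(x)\,B^{b_j-a_j}(x,y)\,B^{e_j-b_j}(y,o),\qquad \zeta=\frac{(B^{\ell-e_k}u')(o)}{u^\top B^{\ell-1}u'}.$$
Here $L_1=u^\top B^{a_1-1}$, and $L_j=B^{a_j-e_{j-1}}(o,\cdot)$ for $j>1$. All exponents are at least $g$, so $\zeta\ge\gamma^2$.

Each $M_j$ has a $2\times2$ submatrix with entries at most $\gamma^{-3}$ and determinant of absolute value at least $\gamma^{4+b_j-a_j}$. Its least singular value is at least $\gamma^{7+b_j-a_j}/2$. Taking the tensor product gives a $2^k\times2^k$ submatrix of (2) whose least singular value is at least
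$$\gamma^{2+7k+\ell}\,2^{-k}\ge2\delta.$$
Under the sampler, the same submatrix is singular. The two submatrices differ by at least $2\delta$ in spectral norm, and hence in entrywise $\ell_1$ norm. □

### 4.2 Accumulating the error

The next step conditions on frequently read variables, following Viola (2012) and Kane et al. (2024).

**Lemma 4.4.** *Let $P$ be a length-$n$ chain law for a primitive persistent $B$. Let $Q$ be the law of a sampler with at least $3n/4$ outputs that are $(t,\beta)$-local. For a constant $c_1$ depending only on $B$, if $n\ge2^{c_1\beta t}$, then*
$$\mathrm{Aff}(P,Q)\le\exp\big(-n/2^{2^{c_1\beta t}}\big).$$

*Proof.* Take $\ell,\delta$ from Lemma 4.3, and choose $c_1$ so that $n\ge4\ell$. Form $\lfloor n/\ell\rfloor$ disjoint windows of length $\ell$. Call a window good if at least half of its outputs are local. At most $n/(2\ell)$ windows fail this condition, so there are $m_0\ge n/(4\ell)$ good windows. From now on, consider only their local outputs.

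Each good window reads at most $T=t\ell$ shared variables. The degree of a variable is the number of good windows that read it. Set $K=\lceil8\beta T^2/\delta^2\rceil$, and consider the degree ranges $(K^j,K^{j+1}]$ for $0\le j<2T$. A window meets at most $T$ ranges. Thus, for some $j$, at least $m_0/2$ windows read no variable in range $j$.

Let $H$ be the set of variables of degree above $K^{j+1}$. Each of these windows shares a variable outside $H$ with at most $T(K^j-1)$ others. Greedily select $m\ge m_0/(2TK^j)$ windows that pairwise share only variables in $H$. Then
$$|H|\le Tm_0/K^{j+1}\le2T^2m/K.$$

Given the values of $H$, the selected windows are independent, and Lemma 4.3 applies to each. Under $P$, each window has a chain law given the earlier ones. Facts (F3) and (F2) now yield
$$\mathrm{Aff}(P,Q)\le2^{\beta|H|}e^{-\delta^2m/2}\le e^{-\delta^2m/4}.$$
Since $\beta,t\le\ell$, we have $T\le\ell^2$ and $K=2^{O(\ell)}$. Therefore $\delta^2m/4\ge n\,2^{-O(\ell^3)}$, which proves the bound for large enough $c_1$. □

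### 4.3 From sparse networks to local samplers

Given a set $C$ of nodes and an integer $t$, define tameness recursively. A node is **tame** if it belongs to $C$, or if it has at most $t$ parents and all of them are tame. Enlarging $C$ preserves tameness.

The following lemma is a variant of the degree-gap arguments of Dolev et al. (1983), Pudlák (1994), and Raz & Shpilka (2003). We need $C$ to be smaller than the graph by an iterated exponential in $t$, because the exponent in Lemma 4.4 is so small. Appendix A gives the proof.

**Lemma 4.5.** *Let $h,d\ge1$ and $x\ge3(h+4)$ be integers. In a directed acyclic graph with at most $W$ edges, let $O$ be a set of nodes of height at most $d$. There are an integer $t$ and a set $C$ with*
$$x\le t\le A_d\big(3(h+4)x\big),\qquad |C|\le(d-1)W/E_h(t),$$
*such that at most $W/x$ nodes of $O$ are not tame.*

*Proof of Theorem 4.1.* For $d=1$, take the source nodes as shared variables. At least $3n/4$ outputs have at most $4w$ parents, so they are $(4w,\lceil\log\sigma\rceil)$-local. Lemma 4.4 and (F1) give the distance bound. Lemma 4.4 also gives $\mathrm{Aff}(P,Q)<1$, and hence $Q\ne P$, as soon as $n\ge2^{cw}$.

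For $d\ge2$, apply Lemma 4.5 to the outputs with $h=5$, $W=wn$ and $x=c_0(w+d)$, where $c_0$ is a large constant. At least $3n/4$ outputs are tame. Since $t\ge w,d$, we have $|C|\le t^2n/E_5(t)$.

For each assignment $z$ to $C$, replace the nodes of $C$ by the constants $z$, and call the resulting output law $Q_z$. The probability of a full assignment to the network is a product with one factor per node. On assignments that agree with $z$, the replacement only removes factors that are at most one. Therefore $Q\le\sum_zQ_z$. This is the forcing argument that Anonymous (2026, Lemma C.5) applies to CoT positions.

In the modified network, give each tame node outside $C$ an independent random table specifying its value for every setting of its parents. A table has at most $\sigma^{\sigma^t}$ values. A tame output depends on at most $(t+1)^d\le(t+1)^t$ tables. It is therefore $((t+1)^t,\beta)$-local with $\beta=\lceil\sigma^t\log\sigma\rceil$.

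Since $t\ge c_0$, a large $c_0$ ensures $c_1\beta(t+1)^t\le E_2(t)$. For $n\ge E_5(t)$, Lemma 4.4 and (F2) give
$$\mathrm{Aff}(P,Q)\le\exp\Big(\frac{t^2n\ln\sigma}{E_5(t)}-\frac n{E_4(t)}\Big)\le\exp\Big(-\frac n{E_5(t)}\Big).$$
Finally, $E_5(t)\le A_d(27x+5)\le M$ whenever $c\ge28c_0$. Apply (F1). □

## 5 WIRE BOUNDS FOR AC⁰ SAMPLERS

We now consider constant-depth circuits with unbounded-fan-in AND gates, NOT gates, distinct output gates and any number of fair input bits. For a DLM in the circuit model of Anonymous (2026), we count the wires of one circuit that computes the policy and all predictors. A constant-round DLM with $W$ wires unrolls into a constant-depth circuit with $O(n+W)$ wires, after unread CoT positions are discarded. The lower bounds below therefore apply with revision and any CoT budget.

We first record an upper bound that follows directly from known results.

**Proposition 5.1.** *Fix $k$. For every binary regular $L$, a two-round $\mathsf{AC}^0$ DLM with revision and no CoT samples $\mathrm{Pair}_{L,n}$ exactly with $O(n\lambda_k(n))$ wires. Every finite Markov chain with dyadic trajectory probabilities has an exact $\mathsf{AC}^0$ sampler with $O(n\lambda_k(n))$ wires.*

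*Proof.* The samplers of Anonymous (2026, Theorems 3.1 and E.5) consist of $O(n)$ constant-size lookups and all prefix products of $O(n)$ elements of a fixed aperiodic monoid. Chandra et al. (1985) compute these prefix products in constant depth with $O(n\lambda_k(n))$ wires. □

The factor $\lambda_k(n)$ cannot in general be removed. Recall that each output bit of an $\mathsf{NC}^0$ sampler depends on $O(1)$ fair bits.

**Theorem 5.2.** *For an irreducible aperiodic finite Markov chain with transition matrix $B$ and a fixed initial law, the following are equivalent.*

1. *Its trajectories have an exact $\mathsf{NC}^0$ sampler.*
2. *Its trajectories have an exact $\mathsf{AC}^0$ sampler with $O(n)$ wires.*
3. *Every finite trajectory has dyadic probability, and some power of $B$ has identical rows.*

Input–output pairs need a different argument, since one unrestricted gate can compute the label. Let $L_q$ be the language of binary words whose Hamming weight is divisible by $q$.

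**Theorem 5.3.** *Fix $q\ge3$ and $d\ge1$. If $Q_n$ is the output law of a depth-$d$ AND/NOT circuit on fair bits with $o(n\lambda_{6d}(n))$ wires, then*
$$d_{\rm TV}(Q_n,\mathrm{Pair}_{L_q,n})\ge1/q-o(1).$$

A uniform word with the constant label $0$ has error $1/q+o(1)$, so this distance is optimal. For $q=2$, linearly many wires give error zero. Appendices B and C prove the two theorems.

## 6 RELATED WORK

**Rounds and communication in DLMs.** Jiang et al. (2026) and Anonymous (2026) separate DLMs with and without revision at polynomial circuit size. Wen et al. (2026) study unmasking schedules for Markov laws, including hierarchical ones. Chen et al. (2026) bound rounds in terms of cut capacities and a given communication graph. Feng et al. (2017) prove logarithmic round bounds for distributed sampling when communication follows the graph of the target. In our setting the designer chooses the wiring, and only its total size is charged.

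**Wires in bounded depth.** Inverse Ackermann bounds are known for superconcentrators (Dolev et al., 1983; Pudlák, 1994), recognition of regular languages (Koucký et al., 2005), and encoding of good codes (Gál et al., 2013; Drucker & Li, 2023). The averaging over scales in Lemma 4.3 comes from the superconcentrator literature. These results concern connectivity or the evaluation of functions. We know of no earlier superlinear wire bound for sampling a fixed finite Markov chain.

**Local sampling.** Viola (2012; 2023) proves sampling lower bounds for local functions and decision forests. The closest result to Theorem 5.3 is that of Kane et al. (2024, Theorem 1.4). It treats uniform strings with prescribed weights modulo $q$ when every output reads at most $(\log^*\log^*n)/20$ inputs. The last two steps of Appendix C adapt their analysis of output neighborhoods. Our earlier steps make that analysis available for circuits whose outputs may depend on every input.

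## 7 CONCLUSION

With fixed read sets and a constant vocabulary, persistent chain laws have a strict hierarchy of optimal read costs, with one level for each round. Revision and CoT do not collapse it. In the $\mathsf{AC}^0$ model, the exact samplers for regular-language pairs and dyadic Markov chains can reach $O(n\lambda_k(n))$ wires for every fixed $k$, but counting modulo three rules out $O(n)$.

We have not determined whether Table 1 can be attained with constant CoT, or the best dependence on depth in Theorem 5.3.

## A THE DEGREE-GAP LEMMA

*Proof of Lemma 4.5.* Write $c=3(h+4)$ and use induction on $d$. For $d=1$, take $t=x$ and $C=\varnothing$. Every parent of a node in $O$ is a source, and at most $W/x$ nodes have more than $x$ parents.

Let $d\ge2$. For $0\le j\le3x$, put
$$y_j=A_d\big(3x+(h+3)j\big),\qquad a_j=y_j/(3x).$$
Define the degree of a node as its number of children in $O$. Degrees sum to at most $W$. Hence, for some $j<3x$, the nodes with degree in $(a_j,a_{j+1}]$ have total degree at most $W/(3x)$.

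Let $O'$ consist of the nodes with degree in $[1,a_j]$. They have height at most $d-1$. Apply the induction hypothesis to $O'$, with $y_j$ in place of $x$. We obtain $t$ with $y_j\le t\le A_{d-1}(cy_j)$ and a set $C'$ of size at most $(d-2)W/E_h(t)$. At most $W/y_j$ nodes of $O'$ are not tame.

Write $A=A_{d-1}$, and let $A^{(i)}$ be its $i$-fold iterate. For $y\ge4$ we have $y^2\le2^y\le A(y)$. Since $c\le y_j$, it follows that $t\le A^{(2)}(y_j)$. Since $3x\le t$,
$$3x\,E_h(t)\le E_h(t)^2\le A^{(h+3)}(y_j)=y_{j+1}.$$
Thus $a_{j+1}\ge E_h(t)$ and $t\le y_{3x}=A_d(cx)$. Form $C$ by adding to $C'$ all nodes of degree above $a_{j+1}$. There are at most $W/E_h(t)$ of them.

A node of $O$ that is not tame has more than $t$ parents, or a parent with degree in $(a_j,a_{j+1}]$, or a parent in $O'$ that is not tame. The number of such nodes is at most
$$\frac Wt+\frac W{3x}+a_j\frac W{y_j}\le\frac Wx.\qquad\square$$

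## B EXACT SAMPLING OF MARKOV TRAJECTORIES

*Proof of Theorem 5.2.* Statement 1 implies statement 2 by writing each output bit as a constant-size formula.

Assume statement 2. Finitely many fair bits produce only dyadic probabilities. One additional layer, which decodes each state from its bits, turns the circuit into a constant-depth network with $O(n)$ wires. By Theorem 4.1, $B$ is not persistent. Hence $B^{|\Omega|}$ is a stochastic matrix of rank one, and its rows are identical.

Assume statement 3. Let $\mu$ be the initial law, and let every row of $B^b$ equal $\pi$. We use the following fact from Anonymous (2026, Lemma E.4, Equation (41)). If all trajectory probabilities are dyadic and all states are reachable, there are positive integers $m_x$ for which every $\mu(x)/m_x$ and every $m_xB(x,y)/m_y$ is dyadic.

For a $b$-step path $\xi$ from $x$ to $y$, let $p(\xi)$ be the product of its transition probabilities. By telescoping, $m_xp(\xi)/m_y$ is dyadic. So is
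$$\frac{\pi(y)}{m_y}=\sum_x\ \sum_{\xi:x\to y}\frac{\mu(x)}{m_x}\cdot\frac{m_xp(\xi)}{m_y}.$$
Choose $k$ so that all these numbers are multiples of $2^{-k}$. Define a map $g$ from $\{0,1\}^k$ to pairs $(y,j)$ with $j\in[m_y]$, giving each pair $2^k\pi(y)/m_y$ preimages. Define $g_0$ in the same way from $\mu$.

For fixed $x,y,j$, the set $\{(i,s):i\in[m_x],\ g(s)=(y,j)\}$ has $2^km_x\pi(y)/m_y$ elements. Distribute them among the paths $\xi:x\to y$, giving $\xi$ exactly $2^km_xp(\xi)/m_y$ elements. The totals agree because $\sum_{\xi:x\to y}p(\xi)=\pi(y)$.

Draw independent uniform seeds $s_0,s_1,\dots\in\{0,1\}^k$. For block $r\ge1$, let $(x,i)=g(s_{r-1})$, using $g_0$ when $r=1$. Output the path from $x$ to which $(i,s_r)$ was assigned. Consecutive blocks agree at their common endpoint.

We claim that, given the trajectory so far, the index $i$ is uniform on $[m_x]$. This holds initially, when $x$ has law $\mu$. If it holds before block $r$, the conditional probability of path $\xi$ and next index $j$ is $p(\xi)/m_y$. Thus the path has the correct conditional law, and the claim holds again. Each block depends on $2k$ fair bits. Truncating the last block proves statement 1. □

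## C INPUT–OUTPUT PAIRS FOR MODULAR COUNTING

The forcing argument of Section 4.3 loses too much here, because a wrong label causes only constant error. We instead make the exceptional gates constant by querying a few inputs. The next lemma is an average-case version of the restriction method of Chaudhuri & Radhakrishnan (1996).

**Lemma C.1.** *Let $K\ge1$ be an integer, $k_0=1$, and $k_{j+1}=Kk_j^22^{k_j}$. For every depth-$d$ AND/NOT circuit with $W$ wires, there is a decision tree on its inputs with expected depth at most $dW/K$ such that, at each leaf, every node depends on at most $k_d$ unqueried inputs.*

*Proof.* Suppose that all nodes of height at most $j$ depend on at most $k=k_j$ unqueried inputs. A gate of height $j+1$ with fan-in at most $Kk2^k$ then depends on at most $k_{j+1}$ inputs. There are at most $W/(Kk2^k)$ other gates of this height, all of them AND gates.

Process these one at a time. While the gate is nonconstant, choose a nonconstant parent and query its relevant inputs. With probability at least $2^{-k}$, that parent becomes zero and fixes the gate. Each gate therefore costs at most $k2^k$ queries in expectation, and each height costs at most $W/K$. □

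*Proof of Theorem 5.3.* Let $G$ be the circuit, $(X,Y)$ its output, and $R=6d$. Let it have at most $wn$ wires, where $w=o(\lambda_R(n))$ is an integer. By increasing $w$, we may assume that $w\to\infty$. All estimates are for large $n$.

**Separated neighborhoods.** Make $R+1$ copies of the node set of $G$, indexed $0,\dots,R$. Add an edge from $(v,r)$ to $(v',r+1)$ whenever $v,v'$ are adjacent in $G$ in either direction. This graph has at most $2Rwn$ edges. Apply Lemma 4.5 with depth $R$, $h=2d+2$ and $x=8Rw$ to the last copies of the $n$ word outputs. At most $n/4$ of them are not tame. Moreover, $t\to\infty$ and
$$E_h(t)\le A_R\big(3(h+4)x+h\big)<n.$$
Project the exceptional set to $G$ and add the label gate $Y$. The resulting set $C$ satisfies $|C|\le2R^2wn/E_h(t)+1\le t^2n/E_h(t)$.

At least $n/2$ word outputs lie outside $C$ and have a tame last copy. From any of them, every node at undirected distance less than $R$ in $G-C$ has degree at most $t$. Its radius-$R$ ball therefore has at most $\tau=(t+1)^R$ nodes. Greedily select $m\ge n/(2\tau)$ of these outputs at pairwise distance greater than $R$.

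For each selected output $i$, define three sets using directed paths in $G-C$:

- $I_i$ is the set of inputs that reach $i$;
- $N_i$ consists of $i$ and the word outputs reached from $I_i$;
- $J_i\supseteq I_i$ is the set of inputs that reach $N_i$.

These sets lie in the radius-$3d$ ball around $i$. They have size at most $\tau$, and sets belonging to different selected outputs are disjoint.

**Fixing the exceptional gates.** Apply Lemma C.1 with $K=E_2(t)$. We have $k_1\le E_3(t)$ and $k_{j+1}\le E_2(k_j)$ for $j\ge1$, so $k_d\le E_{2d+1}(t)$. At each leaf, also query all inputs on which the nodes of $C$ depend. This takes at most $|C|k_d\le n/K$ further queries. The expected total is at most $tn/K$.

Call a leaf of the extended tree **shallow** if its depth is at most $n/\sqrt K$. A random leaf is shallow with probability at least $1-t/\sqrt K=1-o(1)$, and there are at most $2^{n/\sqrt K}$ shallow leaves.

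Condition on a leaf $\rho$. The unqueried inputs remain independent fair bits, and all nodes of $C$, including $Y$, are constant. Hence $X_i$ is a function of $I_i$, and $X_{N_i}$ is a function of $J_i$. In particular, the tuples $X_{N_i}$ are independent. Call $\rho$ **skewed** if at least $m/2$ of these tuples are not exactly uniform.

**Skewed leaves give atypical words.** All probabilities for $X_{N_i}$ are multiples of $2^{-\tau}$. A nonuniform tuple is therefore at distance at least $2^{-\tau}$ from uniform. By (F3), at a skewed leaf the law of $X$ has affinity at most
$$\eta=\exp(-m4^{-\tau}/4)\le\exp\big(-n/(8\tau4^\tau)\big)$$
with the uniform law. By (F1), some set $S_\rho$ has uniform measure at most $\eta$ and contains $X$ with conditional probability at least $1-\eta$.

Let $S$ be the union of these sets over shallow skewed leaves. Since $\tau4^\tau=o(\sqrt K)$ and $n\ge K$, both $\eta$ and the uniform measure of $S$, which is at most $2^{n/\sqrt K}\eta$, tend to zero.

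**The other leaves do not determine the residue.** Fix a leaf $\rho$ that is not skewed and a $q$th root of unity $\omega\ne\pm1$. Write $|X|$ for Hamming weight. Given all inputs outside $\bigcup_iI_i$, the word outputs outside $\bigcup_iN_i$ are fixed. The conditional expectation of $\omega^{|X|}$ then has modulus $\prod_i\phi_i$, where
$$\phi_i=\big|\mathbb E_{I_i}\,\omega^{|X_{N_i}|}\big|\le1$$
depends only on $J_i\setminus I_i$. These sets are disjoint, so $|\mathbb E_\rho\,\omega^{|X|}|\le\prod_i\mathbb E_\rho\phi_i$.

If $X_{N_i}$ is uniform, then
$$\mathbb E_\rho\big[\omega^{|X_{N_i}|}\mid X_i=b\big]=\omega^b\Big(\frac{1+\omega}2\Big)^{|N_i|-1},$$
which differs for $b=0$ and $b=1$. Since $X_i$ depends only on $I_i$, the variable $\omega^{|X_{N_i}|}$ cannot be a function of $J_i\setminus I_i$ alone. Some assignment to that set, of probability at least $2^{-\tau}$, therefore leaves two distinct roots possible, each with probability at least $2^{-\tau}$. It follows that $\mathbb E_\rho\phi_i\le1-c_q4^{-\tau}$, where $c_q=2-2\cos(\pi/q)>0$. Hence, uniformly over these leaves,
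$$|\mathbb E_\rho\,\omega^{|X|}|\le\exp(-c_qm4^{-\tau}/2)=o(1).\tag{3}$$

**The test.** With congruences taken modulo $q$, define
$$\psi_0(x,y)=\big(y-\tfrac12\big)\big(\mathbf 1[|x|\equiv0]-\mathbf 1[|x|\equiv2]\big)=\frac{y-1/2}{q}\sum_{\omega^q=1}(1-\omega^{-2})\,\omega^{|x|}.$$
Let $\psi=-1/2$ when $x\in S$, and $\psi=\psi_0$ otherwise. Then $\psi\le\psi_0$, and $\psi$ takes values in $[-1/2,1/2]$.

At a shallow skewed leaf, $\mathbb E_\rho\psi\le-1/2+\eta\le0$. At a leaf that is not skewed, $Y$ is constant and the terms $\omega=\pm1$ vanish, so (3) gives $\mathbb E_\rho\psi\le\mathbb E_\rho\psi_0=o(1)$. The remaining leaves have total probability $o(1)$. Thus $\mathbb E_{Q_n}\psi\le o(1)$.

Under $\mathrm{Pair}_{L_q,n}$, the function $\psi_0$ equals $1/2$ on the distinct residues $0$ and $2$, and vanishes elsewhere. Each residue has probability $1/q+o(1)$, and $S$ has probability $o(1)$. The expectation of $\psi$ is therefore at least $1/q-o(1)$. Since the range of $\psi$ lies in an interval of length one, the total variation distance is at least $1/q-o(1)$. □
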